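# TRACE-PENALTY MINIMIZATION WITH CONVEX SPECTRAL PENALTIES FOR SEMIDEFINITE HERMITIAN PENCILS

Claude

*Autonomous unpublished manuscript*

**Abstract.** An eigenspace can be computed without maintaining an orthonormal basis if the orthogonality constraint is replaced by a suitable penalty. Wen, Yang, Liu and Zhang determined when the quadratic penalty has this property for the smallest eigenvalues of a symmetric matrix. We study the function $\operatorname{tr}(X^*AX)+\Psi(X^*BX-C)$, where $A$, $B$ and $C$ are Hermitian, possibly indefinite or singular, and $\Psi$ is any finite convex function invariant under unitary similarity. We prove that if this function is bounded below, then each of its second-order stationary points, and hence each local minimizer, is a global minimizer. Smoothness, strict convexity and spectral gaps are not needed. When the pencil $A-\lambda B$ is positive semidefinite, $C$ is nonsingular and the constrained problem has a solution, we give a necessary and sufficient condition for the penalty model to recover an optimal eigenspace. It yields sharp thresholds for the quadratic penalty and for all unitarily invariant norms. Interior eigenspaces and, for differentiable even penalties and $A\succeq0$, skew-symmetric constraints are also covered.

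**Key words.** eigenvalue computation, exact penalty, Hermitian pencil, spectral function, second-order stationary point

**AMS subject classification.** 15A18, 15A22, 65F15, 90C26

## 1. Introduction.

Many eigenvalue problems amount to minimizing a trace over matrices with a prescribed Gram matrix. For a symmetric matrix, the underlying inner product is the Euclidean one. It is only semidefinite when a mass or covariance matrix is singular, and it is indefinite in linear response and hyperbolic quadratic eigenvalue problems. In each case, maintaining the constraint is expensive when many eigenvectors are wanted, which makes unconstrained models attractive.

Let $A\in\mathbb R^{n\times n}$ be symmetric with eigenvalues $\lambda_1\le\cdots\le\lambda_n$. Wen, Yang, Liu and Zhang [16] introduced the trace-penalty model

$$\min_{X\in\mathbb R^{n\times k}}\ \frac12\operatorname{tr}(X^{\mathrm T}AX)+\frac\mu4\|X^{\mathrm T}X-I\|_F^2. \tag{1.1}$$

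Their main theorem states that the minimizers of (1.1) span eigenspaces for $\lambda_1,\dots,\lambda_k$ exactly when $\mu>\max(0,\lambda_k)$. They also excluded nonglobal local minimizers for $\max(0,\lambda_k)<\mu<\lambda_n$, and noted that $X^{\mathrm T}X$ may be replaced by $X^{\mathrm T}BX$ with $B\succ0$.

Two later works are closest to ours. Gao, Li and Shen [4] replaced $I$ in (1.1) by a diagonal matrix with distinct entries. Wang, Xiao and Liu [15] treated the symplectic constraint for positive definite $A$. Both use the quadratic penalty, and both proceed from an explicit list of all stationary points. For singular $B\succeq0$ and general objectives, Jiang, Liu and Xiao [7] constructed a penalty function that is exact near a given feasible point. Chen, Li, Lu and Lu [3] analyzed penalty models in which the columns of $X$ keep unit length, a setting that we do not consider.

Results beyond the Frobenius norm are available for some related problems. Massey, Rios and Stojanoff [12] showed that local minimizers of the distance from a Hermitian matrix to the points of a unitary orbit are global for strictly convex unitarily invariant norms. Hu [5] considered smooth, strictly convex, separable spectral losses of a low-rank positive semidefinite matrix.

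In this paper we let the inner product, the Gram matrix and the penalty all be general. Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, and let $A,B\in\mathbb F^{n\times n}$ and $C\in\mathbb F^{k\times k}$ be Hermitian. We compare

$$\min_{X\in\mathbb F^{n\times k}}\ \operatorname{tr}(X^*AX),\quad\text{s.t.}\quad X^*BX=C \tag{1.2}$$

with

$$\min_{X\in\mathbb F^{n\times k}}\ f(X):=\operatorname{tr}(X^*AX)+\Psi(X^*BX-C). \tag{1.3}$$

Throughout, $\Psi$ is a *convex spectral penalty*: a real-valued convex function on the $k\times k$ Hermitian matrices such that $\Psi(V^*EV)=\Psi(E)$ for all unitary $V\in\mathbb F^{k\times k}$. Up to a factor of two, (1.1) is the case $B=I$, $C=I$ and $\Psi=\frac\mu2\|\cdot\|_F^2$. The optimal value of (1.2) is the subject of the trace minimization principles in [8, 10, 11].

We prove two theorems for positive semidefinite pencils $A-\lambda B$. For all other pencils, $f$ turns out to be unbounded below. The first theorem decides exactly when (1.3) recovers the eigenspaces of (1.2), provided that $C$ is nonsingular and (1.2) has a solution. It contains the main theorem of [16]. The second shows that every second-order stationary point of $f$ is a global minimizer, with no condition on $C$, on the size of the penalty or on multiplicities.

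At this level of generality the stationary points have no closed form, and the Lagrange multiplier need not be unique. We therefore count the negative eigenvalues of $A-tB$, and use a separation argument to select one multiplier that certifies global optimality.

Section 2 states the results and their extensions, and Section 3 contains concluding remarks. The proofs are collected in Appendix A.

## 2. Convex Spectral Penalties: Model Analysis.

### 2.1. Equivalence Between the Constrained and Penalty Models.

We write $\langle M,N\rangle=\operatorname{Re}\operatorname{tr}(M^*N)$, and $\operatorname{eig}(M)$ for the vector of eigenvalues of a Hermitian matrix $M$ in nonincreasing order. Put $c=\operatorname{eig}(C)$ and $\psi(w)=\Psi(\operatorname{Diag}w)$.

The pencil $A-\lambda B$ is *positive semidefinite* if $A-\lambda_0B\succeq0$ for some real $\lambda_0$, and *positive definite* if $A-\lambda_0B\succ0$ for some real $\lambda_0$. Both $A$ and $B$ may be indefinite. For a positive semidefinite pencil and $i\ge1$, define

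$$\lambda_i^+=\inf_{\substack{\dim\mathcal S=i\\ B\succ0\text{ on }\mathcal S}}\ \max_{0\ne x\in\mathcal S}\frac{x^*Ax}{x^*Bx},\qquad
\lambda_i^-=\sup_{\substack{\dim\mathcal S=i\\ B\prec0\text{ on }\mathcal S}}\ \min_{0\ne x\in\mathcal S}\frac{x^*Ax}{x^*Bx}, \tag{2.1}$$

where $\inf\emptyset=+\infty$ and $\sup\emptyset=-\infty$. Then

$$\cdots\le\lambda_2^-\le\lambda_1^-\le\lambda_0\le\lambda_1^+\le\lambda_2^+\le\cdots.$$

The finite members of this list are the eigenvalues of the pencil. We refer to [10] for the spectral theory, but use only the definition (2.1). If $B\succ0$, then $\lambda_i^+$ is the $i$-th smallest eigenvalue and $\lambda_i^-=-\infty$.

Both theorems involve the box

$$\mathcal B=\{y\in\mathbb R^k:\ \lambda^-_{k+1-i}\le y_i\le\lambda_i^+,\ \ i=1,\dots,k\} \tag{2.2}$$

and its support function

$$\rho(g)=\sup_{y\in\mathcal B}y^{\mathrm T}g=\sum_{g_i>0}\lambda_i^+g_i+\sum_{g_i<0}\lambda^-_{k+1-i}\,g_i\ \in\ \mathbb R\cup\{+\infty\}. \tag{2.3}$$

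Suppose that $C$ has $p$ positive and $q=k-p$ negative eigenvalues, and that (1.2) is feasible. The wanted eigenvalues are then the entries of the finite vector

$$\hat\lambda=(\lambda_1^+,\dots,\lambda_p^+,\lambda_q^-,\dots,\lambda_1^-)^{\mathrm T}.$$

We call $U\in\mathbb F^{n\times k}$ an *optimal eigenbasis* if

$$AU=BU\operatorname{Diag}\hat\lambda,\qquad U^*BU=\operatorname{Diag}(I_p,-I_q). \tag{2.4}$$

The ranges of the optimal eigenbases are exactly the ranges of the solutions of (1.2); see Appendix A.1. Following [16], we call (1.3) *equivalent* to (1.2) if $f$ has a global minimizer and every global minimizer has the same range as some optimal eigenbasis.

**THEOREM 2.1.** *Let $A-\lambda B$ be positive semidefinite. Then*

$$\inf_X f(X)=\inf_{g\in\mathbb R^k}\{\rho(g)+\psi(g-c)\}. \tag{2.5}$$

*Suppose in addition that $C$ is nonsingular and (1.2) has a solution, and put*

$$\mathcal M=\operatorname*{argmin}_{g\in\mathbb R^k}\{\hat\lambda^{\mathrm T}g+\psi(g-c)\}.$$

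*Then (1.3) is equivalent to (1.2) if and only if*

$$\mathcal M\ne\emptyset\quad\text{and}\quad g_ic_i>0\ \text{ for all }g\in\mathcal M\text{ and all }i. \tag{2.6}$$

*In this case every global minimizer of $f$ can be written as*

$$\hat X=U\,|\operatorname{Diag}g|^{1/2}\,V^*, \tag{2.7}$$

*where $U$ is an optimal eigenbasis, $g\in\mathcal M$ and $V$ is unitary.*

Appendix A.1 contains the proof. For a positive definite pencil, (1.2) has a solution as soon as it is feasible, because its objective is coercive on the feasible set. For the two most common kinds of penalty, condition (2.6) becomes a single inequality.

**COROLLARY 2.2.** *Let $A-\lambda B$ be positive semidefinite, let $C$ be nonsingular, and suppose that (1.2) has a solution. Let $\mu>0$.*

*(i) For $\Psi=\frac\mu2\|\cdot\|_F^2$, problem (1.3) is equivalent to (1.2) if and only if*

$$\mu>\max\left(0,\ \frac{\lambda_p^+}{c_p},\ \frac{\lambda_q^-}{c_{p+1}}\right), \tag{2.8}$$

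*where the second term is omitted if $p=0$ and the third if $q=0$. The global minimizers are then exactly the matrices (2.7) with $g=c-\hat\lambda/\mu$ and $V^*CV=\operatorname{Diag}c$.*

*(ii) For $\Psi=\mu\|\cdot\|$, where $\|\cdot\|$ is any unitarily invariant norm, problems (1.2) and (1.3) have the same set of solutions if and only if*

$$\mu>\mu_*:=\max\{\hat\lambda^{\mathrm T}w:\ \|\operatorname{Diag}w\|\le1\}. \tag{2.9}$$

The proof is in Appendix A.2. For $B=I$ and $C=I$, part (i) is Theorem 2.1 of [16]. For $B=I$ and a positive diagonal $C$ with distinct entries, (2.8) is the condition assumed in [4]. In part (ii), $\mu_*$ equals $\|\hat\lambda\|_\infty$ for the nuclear norm, $\|\hat\lambda\|_2$ for the Frobenius norm and $\|\hat\lambda\|_1$ for the spectral norm.

### 2.2. Optimality Conditions and Local Minimizers.

We call $X$ a *second-order stationary point* of $f$ if

$$f(Z)\ge f(X)-o(\|Z-X\|_F^2)\qquad\text{as }Z\to X. \tag{2.10}$$

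Every local minimizer satisfies (2.10). If $f$ is twice differentiable, (2.10) says that $\nabla f(X)=0$ and $\nabla^2f(X)\succeq0$. A *multiplier* at $X$ is a Hermitian matrix $Y$ such that

$$AX=BXY,\qquad -Y\in\partial\Psi(X^*BX-C). \tag{2.11}$$

For the quadratic penalty, the only candidate is $Y=\mu(C-X^*BX)$.

**THEOREM 2.3.** *If $f$ is bounded below, then $A-\lambda B$ is positive semidefinite. If $A-\lambda B$ is positive semidefinite, then the following are equivalent for every $X\in\mathbb F^{n\times k}$.*

*(a) $X$ is a second-order stationary point of $f$.*

*(b) There are a multiplier $Y$ at $X$ and a unitary matrix $V$ such that $V^*CV=\operatorname{Diag}c$ and the diagonal of $V^*YV$ lies in $\mathcal B$.*

*(c) $X$ is a global minimizer of $f$.*

The proof occupies Appendix A.3. Under the hypotheses of Theorem 2.1 and condition (2.6), every second-order stationary point therefore spans an optimal eigenspace. In the setting of Corollary 2.2(ii) with $\mu>\mu_*$, every such point solves (1.2) itself.

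None of the three hypotheses, namely semidefiniteness, unitary invariance and convexity, can simply be dropped. The following examples are real.

*Semidefiniteness.* Take $k=1$, $A=\operatorname{Diag}(0,-1)$, $B=\begin{pmatrix}0&1\\1&0\end{pmatrix}$, $C=0$ and $\Psi(E)=E^2$. Then $f(x)=x_2^2(4x_1^2-1)$ has the local minimizer $(1,0)^{\mathrm T}$ and is unbounded below.

*Invariance.* Take $n=k=2$, $A=\operatorname{Diag}(0,1)$, $B=C=I$ and $\Psi(E)=E_{11}^2+\frac32E_{22}^2+4E_{12}^2$. Let $(u_1,u_2)$ be the second row of the orthogonal polar factor of $X$, and let $E=X^{\mathrm T}X-I$. Completing squares gives

$$f(X)=1+u^{\mathrm T}Eu+\Psi(E)\ \ge\ \tfrac56+\tfrac1{12}u_1^2-\tfrac16u_1^4 .$$

Hence $\operatorname{Diag}(1,\sqrt{2/3})$ is a local minimizer with value $5/6$. However, $f=3/4$ at $\begin{pmatrix}0&1\\ \sqrt{1/2}&0\end{pmatrix}$.

*Convexity.* For $n=k=1$, $A=0$ and $B=C=1$, we have $f(x)=\Psi(x^2-1)$. It suffices to choose $\Psi$ with two local minima of different values in $(-1,\infty)$.

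### 2.3. Extensions.

Allowing $B$ to be indefinite is useful even for a single Hermitian matrix $H$, because it gives access to interior eigenvalues. The pencil used below is the one underlying harmonic Ritz values [13].

**COROLLARY 2.4.** *Let $H$ be Hermitian and let $\sigma\in\mathbb R$ not be an eigenvalue of $H$. Suppose that $H$ has at least $p$ eigenvalues above $\sigma$ and at least $q$ below, where $p+q=k$. Call the $p$ nearest above and the $q$ nearest below the wanted eigenvalues. For every $\mu>0$, all second-order stationary points of*

$$\|(H-\sigma I)X\|_F^2+\frac\mu2\left\|X^*(H-\sigma I)X-\operatorname{Diag}(I_p,-I_q)\right\|_F^2 \tag{2.12}$$

*are global minimizers. They all span $k$-dimensional eigenspaces for the wanted eigenvalues if and only if $\mu$ exceeds the largest distance from $\sigma$ to a wanted eigenvalue.*

The short proof is in Appendix A.4. The gradient of (2.12) requires only matrix products, with no linear solves.

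A real skew-symmetric constraint $X^{\mathrm T}B_0X=C_0$ becomes Hermitian after multiplication by $\mathrm i=\sqrt{-1}$. Theorem 2.3 does not apply directly, because only real perturbations of $X$ are allowed. The next result shows that these are enough.

**PROPOSITION 2.5.** *Let $A\succeq0$ be real, and let $B=\mathrm iB_0$ and $C=\mathrm iC_0$, where $B_0$ and $C_0$ are real and skew-symmetric. Let $\Psi$ be a differentiable convex spectral penalty over $\mathbb C$ with $\Psi(-E)=\Psi(E)$. Then every second-order stationary point of the restriction of $f$ to $\mathbb R^{n\times k}$ minimizes $f$ over $\mathbb C^{n\times k}$, and hence over $\mathbb R^{n\times k}$.*

The proof is in Appendix A.5. The model of [15] is the case in which $A\succ0$, the penalty is quadratic, $k=2p$, and $B_0$, $C_0$ are the standard symplectic forms. There $\lambda_i^\pm=\pm d_i$, where $d_i$ is the $i$-th smallest symplectic eigenvalue, and (2.8) becomes the condition $\mu>d_p$ of [15].

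## 3. Conclusion.

The favorable properties of trace-penalty minimization persist for indefinite or singular inner products and for nonquadratic, even nonsmooth, penalties. With a convex spectral penalty, the model has no nonglobal second-order stationary points whenever it is bounded below. For a positive semidefinite pencil, a nonsingular $C$ and a solvable constrained problem, equivalence is decided by a convex problem in $k$ real variables.

These results concern the model only, and we have not studied convergence rates or practical performance. In particular, (2.12) squares the shifted matrix and is likely to need preconditioning. Penalties that take the value $+\infty$, and nonsmooth penalties for real skew-symmetric constraints, are not covered.

## Appendix A. Proofs of technical results.

We use two reductions repeatedly.

*Shift.* Replacing $A$ by $A-\lambda_0B$ and $\Psi(E)$ by $\Psi(E)+\lambda_0\operatorname{tr}(E+C)$ leaves $f$ unchanged. It subtracts $\lambda_0$ from every $\lambda_i^\pm$ and $\lambda_0I$ from every multiplier. For a positive semidefinite pencil we may thus assume $A\succeq0$.

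*Reflection.* Replacing $B$, $C$ and $\Psi(E)$ by $-B$, $-C$ and $\Psi(-E)$ also leaves $f$ unchanged. It replaces $\lambda_i^\pm$ by $-\lambda_i^\mp$ and $Y$ by $-Y$.

We also use Lidskii's theorem [1, Section III.4], which states that $\operatorname{eig}(G)-\operatorname{eig}(C)$ is majorized by $\operatorname{eig}(G-C)$ for Hermitian $G$ and $C$. Since $\psi$ is convex and permutation invariant, it follows that

$$\Psi(G-C)\ge\psi(\operatorname{eig}(G)-c). \tag{A.1}$$

### A.1. Proof of Theorem 2.1.

The first lemma is a form of the weighted trace minimization principle of [11]. We include a proof that allows singular Gram matrices.

**LEMMA A.1.** *Let $A-\lambda B$ be positive semidefinite.*

*(i) Every $X\in\mathbb F^{n\times k}$ satisfies $\operatorname{tr}(X^*AX)\ge\rho(\operatorname{eig}(X^*BX))$.*

*(ii) Let $g\in\mathbb R^k$, not necessarily ordered, satisfy $\rho(g)<\infty$. For every $\epsilon>0$ there is an $X$ with $X^*BX=\operatorname{Diag}g$ and $\operatorname{tr}(X^*AX)\le\rho(g)+\epsilon$.*

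*Proof.* A shift changes both sides of each inequality by the same amount, so let $A\succeq0$.

(i) We may assume that $X^*BX=\operatorname{Diag}g$ with $g$ nonincreasing. Let $g_1,\dots,g_m$ be the positive entries, let $U$ have columns $x_i/\sqrt{g_i}$ for $i\le m$, and put $M=U^*AU$. Since $U^*BU=I$, definition (2.1) shows that the $i$-th smallest eigenvalue of $M$ is at least $\lambda_i^+$. Ky Fan's principle then gives $\sum_{i\le l}M_{ii}\ge\sum_{i\le l}\lambda_i^+$ for all $l\le m$. Summation by parts yields

$$\sum_{i\le m}x_i^*Ax_i=\sum_{i\le m}g_iM_{ii}\ge\sum_{i\le m}\lambda_i^+g_i .$$

By reflection, the columns with $g_i<0$ contribute at least $\sum_{g_i<0}\lambda^-_{k+1-i}g_i$. The remaining columns contribute a nonnegative amount.

(ii) Let $P=A+\eta I$ with $\eta>0$, and let $\lambda_i^\pm(\eta)$ be the numbers (2.1) for $P-\lambda B$. They are finite exactly when $\lambda_i^\pm$ are. They tend to $\lambda_i^\pm$ as $\eta\downarrow0$, because the monotone limit in $\eta$ commutes with the outer infimum or supremum in (2.1).

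Diagonalize $P^{-1/2}BP^{-1/2}$ and apply the Courant–Fischer theorem. This gives mutually $B$-orthogonal vectors $u_i^\pm$, one for each finite $\lambda_i^\pm$, with

$$(u_i^\pm)^*Bu_i^\pm=\pm1,\qquad (u_i^\pm)^*Pu_i^\pm=\pm\lambda_i^\pm(\eta).$$

Set $x_i=\sqrt{g_i}\,u_i^+$ if $g_i>0$, $x_i=\sqrt{-g_i}\,u^-_{k+1-i}$ if $g_i<0$, and $x_i=0$ otherwise. Then $X^*BX=\operatorname{Diag}g$ and $\operatorname{tr}(X^*AX)\le\operatorname{tr}(X^*PX)$. The last quantity tends to $\rho(g)$ as $\eta\downarrow0$. ∎

**LEMMA A.2.** *Let $A-\lambda B$ be positive semidefinite. Suppose that $g=\operatorname{eig}(X^*BX)$ has $p$ positive and $q=k-p$ negative entries, and that $\operatorname{tr}(X^*AX)=\rho(g)$. Then $X=U|\operatorname{Diag}g|^{1/2}V^*$, where $V$ is unitary and $U$ satisfies (2.4).*

*Proof.* Put $G=X^*BX$. By Lemma A.1(i), $X$ minimizes $\operatorname{tr}(Z^*AZ)$ subject to $Z^*BZ=G$. The derivative $S\mapsto X^*BS+S^*BX$ of the constraint is surjective, since it maps $\frac12XG^{-1}N$ to $N$ for every Hermitian $N$. Hence $AX=BXY$ for a Hermitian $Y$.

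The product $GY=X^*AX$ is Hermitian, so $G$ and $Y$ commute. Choose a unitary $V$ with $V^*GV=\operatorname{Diag}g$ and $V^*YV=\operatorname{Diag}y$, such that $y_i\le y_{i+1}$ whenever $g_i=g_{i+1}$. The matrix $U=XV|\operatorname{Diag}g|^{-1/2}$ satisfies $AU=BU\operatorname{Diag}y$ and $U^*BU=\operatorname{Diag}(I_p,-I_q)$. Moreover, $\operatorname{tr}(X^*AX)=y^{\mathrm T}g$.

Suppose that $i<j$, $g_ig_j>0$ and $y_i>y_j$. Then $g_i>g_j$. Exchanging the columns $u_i$ and $u_j$ of $U$ would preserve the constraint and lower the trace by $(g_i-g_j)(y_i-y_j)>0$, which is impossible. Thus $y_1\le\cdots\le y_p$ and $y_{p+1}\le\cdots\le y_k$.

Now apply (2.1) to the span of $u_1,\dots,u_i$ for $i\le p$, and to the span of $u_i,\dots,u_k$ for $i>p$. This gives $g_i(y_i-\hat\lambda_i)\ge0$ for all $i$. These terms sum to $y^{\mathrm T}g-\rho(g)=0$, so $y=\hat\lambda$. ∎

We now prove the theorem. Put $h(g)=\rho(g)+\psi(g-c)$, and fix a unitary $V_0$ with $C=V_0(\operatorname{Diag}c)V_0^*$. Lemma A.1(i) and (A.1) give

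$$f(X)\ge h(\operatorname{eig}(X^*BX)). \tag{A.2}$$

The matrix $X$ of Lemma A.1(ii) satisfies $f(XV_0^*)\le h(g)+\epsilon$. This proves (2.5).

Next let $C$ be nonsingular and let (1.2) have a solution. By Lemma A.1, its optimal value is $\rho(c)=\hat\lambda^{\mathrm T}c$. By Lemma A.2, each solution has the range of an optimal eigenbasis. Conversely, each optimal eigenbasis $U$ gives the solution $U|\operatorname{Diag}c|^{1/2}V_0^*$.

Fix an optimal eigenbasis $U$, and define

$$\ell(g)=\hat\lambda^{\mathrm T}g+\psi(g-c),\qquad \mathcal O=\{g:\ g_ic_i>0\text{ for all }i\},\qquad X(g)=U|\operatorname{Diag}g|^{1/2}V_0^*.$$

Since $\hat\lambda\in\mathcal B$, we have $\ell\le h$ everywhere. Direct substitution gives

$$f(X(g))=h(g)=\ell(g)\qquad\text{for all }g\text{ in the closure of }\mathcal O. \tag{A.3}$$

Assume (2.6), that is, $\emptyset\ne\mathcal M\subset\mathcal O$. By (A.2) and (A.3), $f$ attains its minimum, which equals $\min\ell$. If $\hat X$ is a minimizer and $g=\operatorname{eig}(\hat X^*B\hat X)$, then

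$$\min\ell=f(\hat X)\ge h(g)\ge\ell(g).$$

Thus $g\in\mathcal M$ and $\operatorname{tr}(\hat X^*A\hat X)=\rho(g)$. Lemma A.2 gives (2.7), and the two problems are equivalent.

Conversely, assume equivalence, and let $\hat X$ be a global minimizer. Sylvester's law of inertia shows that $g=\operatorname{eig}(\hat X^*B\hat X)$ lies in $\mathcal O$. By (2.5) and (A.2), $g$ minimizes $h$. It is therefore a local, hence global, minimizer of the convex function $\ell$. So $g\in\mathcal M$ and $\min f=\min\ell$.

If the convex set $\mathcal M$ were not contained in $\mathcal O$, it would contain a boundary point $g'$ of $\mathcal O$. By (A.3), $X(g')$ would be a global minimizer of rank less than $k$, contradicting equivalence. ∎

### A.2. Proof of Corollary 2.2.

(i) Here $\mathcal M=\{c-\hat\lambda/\mu\}$. The numbers $c_i-\hat\lambda_i/\mu$ are nonincreasing on each of the ranges $i\le p$ and $i>p$. Hence (2.6) holds exactly when $\mu c_p>\lambda_p^+$ and $\mu c_{p+1}<\lambda_q^-$, which is (2.8).

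A minimizer of the form (2.7) satisfies both $A\hat X=B\hat XV(\operatorname{Diag}\hat\lambda)V^*$ and $A\hat X=\mu B\hat X(C-\hat X^*B\hat X)$. Since $B\hat X$ has full column rank,

$$V^*CV=\operatorname{Diag}(g+\hat\lambda/\mu)=\operatorname{Diag}c.$$

Conversely, all such matrices are minimizers by (A.3).

(ii) If $\mu>\mu_*$, then $\mathcal M=\{c\}$ and $\min f=\hat\lambda^{\mathrm T}c$, so every solution of (1.2) minimizes $f$. By (2.7), every minimizer of $f$ has $\operatorname{tr}(\hat X^*A\hat X)=\hat\lambda^{\mathrm T}c$. Its penalty must then vanish, so it solves (1.2).

If $\mu\le\mu_*$, there is a small $w\ne0$ with $c+w\in\mathcal O$ and $\hat\lambda^{\mathrm T}w+\psi(w)\le0$. The matrix $X(c+w)$ is infeasible and satisfies $f(X(c+w))\le\hat\lambda^{\mathrm T}c$. The two solution sets therefore differ. ∎

### A.3. Proof of Theorem 2.3.

**Boundedness implies semidefiniteness.** This is the classical argument for Finsler's lemma. Let $f$ be bounded below. If $x^*Bx=0$, then $f(sxe_1^*)=s^2x^*Ax+\Psi(-C)$ for real $s$, so $x^*Ax\ge0$.

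Suppose first that $B$ is indefinite, and take $u,w$ with $u^*Bu=1$ and $w^*Bw=-1$. The real quadratic $s\mapsto(u+sw)^*B(u+sw)$ has two roots of the form $s$ and $-1/s$. The form $x^*Bx$ thus vanishes at $u+sw$ and at $su-w$. Adding the values of $x^*Ax$ at these two vectors gives $u^*Au+w^*Aw\ge0$. Hence $\lambda_1^-\le\lambda_1^+$ in (2.1), and $A-\lambda_0B\succeq0$ for any $\lambda_0$ between them.

Suppose next that $B$ is semidefinite, say $B\succeq0$. For $w\in\ker B$ and any $u$, the penalty at $(u+sw)e_1^*$ does not depend on $s$. Thus $w^*Aw\ge0$, and $w^*Aw=0$ forces $Aw=0$. Taking a Schur complement with respect to $\ker B$ shows that $A+tB\succeq0$ for large $t$.

From now on we assume $A\succeq0$. Put $G=X^*BX$ and $E=G-C$. Clearly (c) implies (a).

**(b) implies (c).** We may take $V=I$. Let $y$ be the diagonal of $Y$. For any $Z$, put $g=\operatorname{eig}(Z^*BZ)$. By (A.2), the inclusion $y\in\mathcal B$ and the subgradient inequality,

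$$\begin{aligned}
f(Z)&\ge y^{\mathrm T}g+\Psi(E)-\langle Y,\operatorname{Diag}(g-c)-E\rangle\\
&=\Psi(E)+\langle Y,C+E\rangle=\Psi(E)+\operatorname{tr}(GY)=f(X).
\end{aligned}$$

**(a) implies (b).** Let $\mathcal Y$ be the compact convex set of multipliers at $X$. Let $\nu(t)$ be the number of negative eigenvalues of $A-tB$. Since $A\succeq0$, definition (2.1) gives

$$\nu(t)<i\iff t\le\lambda_i^+\quad(t>0),\qquad\qquad \nu(t)<i\iff t\ge\lambda_i^-\quad(t<0). \tag{A.4}$$

The proof has five steps. Steps 2 to 4 use only that $A\succeq0$ and $\mathcal Y\ne\emptyset$.

*Step 1: a second-order necessary condition.* The argument follows the usual pattern for convex composite functions [6], combined with a rotation of $C$. Call a pair $(S,\Omega)$, with $S\in\mathbb F^{n\times k}$ and $\Omega^*=-\Omega$, *admissible* if

$$X^*BS+S^*BX=\Omega C-C\Omega=:N.$$

For such a pair, put $\Delta=S^*BS-\frac12(\Omega N-N\Omega)$ and

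$$Q_Y(S,\Omega)=\operatorname{tr}(S^*AS)-\langle Y,\Delta\rangle=\operatorname{tr}(S^*AS)-\langle Y,S^*BS\rangle+\operatorname{Re}\operatorname{tr}(Y\Omega N). \tag{A.5}$$

Given $T\in\mathbb F^{n\times k}$, consider the curve $X_s=(X+sS+s^2T)e^{s\Omega}$. We have

$$e^{s\Omega}Ce^{-s\Omega}=C+sN+\tfrac12s^2(\Omega N-N\Omega)+O(s^3).$$

Hence $X_s^*BX_s-C$ is unitarily similar to $E+s^2(\Delta+X^*BT+T^*BX)+O(s^3)$. The function $\Psi$ is locally Lipschitz, and its directional derivative at $E$ is the support function of $\partial\Psi(E)$. Therefore

$$f(X_s)=f(X)+2s\langle AX,S\rangle+s^2\max_{-Y\in\partial\Psi(E)}\big\{Q_Y(S,\Omega)+2\langle AX-BXY,T\rangle\big\}+o(s^2). \tag{A.6}$$

Choose the sign of $s$ so that the linear term is nonpositive. Then (2.10) shows that the maximum in (A.6) is nonnegative for every $T$.

The expression in braces is affine in $Y$ and in $T$, and $\partial\Psi(E)$ is compact and convex. The minimax theorem [14, Corollary 37.3.2] thus allows us to interchange $\inf_T$ and $\max_Y$. The infimum over $T$ is $-\infty$ unless $AX=BXY$. Since the pair $(0,0)$ is admissible, we conclude that $\mathcal Y\ne\emptyset$, and that

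$$\max_{Y\in\mathcal Y}Q_Y(S,\Omega)\ge0\qquad\text{for every admissible pair }(S,\Omega). \tag{A.7}$$

*Step 2: a basis adapted to all multipliers.* Let $Y\in\mathcal Y$. It commutes with $G$, because $GY=X^*AX$ is Hermitian. It also commutes with $E$, a standard property of subgradients of spectral functions [9]. Indeed, the subgradient inequality along $e^{s\Omega}Ee^{-s\Omega}$ gives $\langle Y,\Omega E-E\Omega\rangle=0$ for every skew-Hermitian $\Omega$, and we may take $\Omega=EY-YE$. Consequently $Y$ commutes with $C$.

The subspace $\mathcal N=\ker(BX)$ is invariant under $Y$. To see this, let $w\in\mathcal N$. Then $Gw=0$, so $w^*X^*AXw=w^*GYw=0$. As $A\succeq0$, we get $BXYw=AXw=0$.

Split each eigenspace $\mathcal E$ of $C$ into $\mathcal E\cap\mathcal N$ and its orthogonal complement $\mathcal E'$ in $\mathcal E$. Both parts are invariant under every $Y\in\mathcal Y$. If $Y,Y'\in\mathcal Y$ and $w\in\mathcal E'$, then $(Y-Y')w\in\mathcal E'\cap\mathcal N=\{0\}$. So all multipliers agree on $\mathcal E'$.

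In each $\mathcal E'$, choose an orthonormal basis of eigenvectors of this common restriction, and call the corresponding indices *active*. In each $\mathcal E\cap\mathcal N$, choose any orthonormal basis, and call its indices *idle*. After a unitary change of basis in $\mathbb F^k$, we have $C=\operatorname{Diag}c$, and the columns $x_j$ of $X$ satisfy the following.

- If $j$ is active, there is a real $y_j$ such that $Ye_j=y_je_j$ for all $Y\in\mathcal Y$, and $Ax_j=y_jBx_j$.
- If $j$ is idle, then $Bx_j=0$.

For an eigenvalue $\gamma$ of $C$, let $I_\gamma=\{j:c_j=\gamma\}$. Every $Y\in\mathcal Y$ is block diagonal, with blocks $Y_\gamma$ indexed by these sets.

*Step 3: one reduced pencil for each eigenvalue of $C$.* Define

$$A_\gamma=A+\sum_{\substack{j\text{ active}\\ c_j\ne\gamma}}\frac{y_j\,Bx_jx_j^*B}{\gamma-c_j},\qquad
B_\gamma=B+\sum_{\substack{j\text{ active}\\ c_j\ne\gamma}}\frac{Bx_jx_j^*B}{\gamma-c_j},$$

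and

$$\mathcal T_\gamma=\{z\in\mathbb F^n:\ x_j^*Bz=0\text{ for every active }j\text{ with }c_j=\gamma\text{ or }y_j(\gamma-c_j)<0\}.$$

These objects do not depend on the choice of multiplier, and $A_\gamma\succeq0$ on $\mathcal T_\gamma$.

Let $S$ have columns $z_r\in\mathcal T_{c_r}$. Assume that either only one column is nonzero, or all nonzero columns have idle indices. We claim that $S$ belongs to an admissible pair $(S,\Omega)$ such that, for every $Y\in\mathcal Y$,

$$Q_Y(S,\Omega)=\sum_\gamma\Big(\operatorname{tr}(S_\gamma^*A_\gamma S_\gamma)-\langle Y_\gamma,S_\gamma^*B_\gamma S_\gamma\rangle\Big), \tag{A.8}$$

where $S_\gamma$ consists of the columns indexed by $I_\gamma$.

To prove this, put $R=X^*BS$. Then $R_{jr}=0$ if $j$ is idle or $c_j=c_r$. Define

$$K_{jr}=\frac{R_{jr}}{c_r-c_j}\ \text{ if }c_j\ne c_r,\qquad K_{jr}=0\ \text{ otherwise},\qquad \Omega=K-K^*. \tag{A.9}$$

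Then $\Omega C-C\Omega=R+R^*$, so the pair is admissible.

Under either assumption on $S$, row $m$ of $R$ and of $K$ vanishes whenever $z_m\ne0$. Column $m$ of both matrices vanishes whenever $z_m=0$. Thus $KR=RK=0$, and $\Omega N=KR^*-K^*R$. The nonzero rows of $K$ are active and $Y$ is block diagonal, so

$$\operatorname{tr}(YKR^*)=\sum_\gamma\operatorname{tr}\big(S_\gamma^*(A_\gamma-A)S_\gamma\big),\qquad
\operatorname{tr}(YK^*R)=\sum_\gamma\big\langle Y_\gamma,S_\gamma^*(B_\gamma-B)S_\gamma\big\rangle.$$

Substitution into (A.5) proves (A.8).

*Step 4: counting negative directions.* Fix $t>0$ and an eigenvalue $\gamma$ of $C$. We construct a subspace $\mathcal S\subset\mathcal T_\gamma$, on which $A_\gamma-tB_\gamma$ is negative definite, such that

$$\dim\mathcal S\ \ge\ \nu(t)-\#\{j:c_j>\gamma\}-\#\{j\in I_\gamma\text{ active}:y_j<t\}, \tag{A.10}$$

and such that every $z\in\mathcal S$ satisfies

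$$x_j^*Bz=0\quad\text{unless }j\text{ is active},\ c_j<\gamma\text{ and }0\le y_j<t. \tag{A.11}$$

Let $\mathcal V$ be the span of the active $x_j$ with $y_j\notin[0,t)$. Columns belonging to different values $y_j$ are $B$-orthogonal. Hence $\mathcal V$ is spanned by mutually $B$-orthogonal vectors $w_i$ satisfying $Aw_i=\eta_iBw_i$ with $\eta_i\notin[0,t)$. If $w_i^*Bw_i=0$, then $w_i^*Aw_i=0$, so $Aw_i=0$ and $Bw_i=0$. We discard such vectors. Each remaining one satisfies

$$w_i^*(A-tB)w_i=(1-t/\eta_i)\,w_i^*Aw_i\ge0 .$$

Put $\Pi z=z-\sum_iw_i(w_i^*Bz)/(w_i^*Bw_i)$. The vector $\Pi z$ is $B$-orthogonal to $\mathcal V$, and hence also $A$-orthogonal to it. It follows that

$$(\Pi z)^*(A-tB)(\Pi z)\le z^*(A-tB)z .$$

So $\Pi$ is injective on a $\nu(t)$-dimensional subspace on which $A-tB$ is negative definite. Its image is another such subspace, and is $B$-orthogonal to $\mathcal V$.

Within this image, impose $x_j^*Bz=0$ for all indices $j$ counted in (A.10), and call the result $\mathcal S$. Then (A.10) and (A.11) hold, and (A.11) implies $\mathcal S\subset\mathcal T_\gamma$. Finally, for $0\ne z\in\mathcal S$,

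$$z^*(A_\gamma-tB_\gamma)z=z^*(A-tB)z+\sum_{\substack{j\text{ active},\ c_j<\gamma\\ 0\le y_j<t}}\frac{y_j-t}{\gamma-c_j}\,|x_j^*Bz|^2<0 .$$

Let $\nu_\gamma(t)$ be the negative index of inertia of $A_\gamma-tB_\gamma$ on $\mathcal T_\gamma$. Reflection replaces $\gamma$ by $-\gamma$, leaves $A_\gamma$ and $\mathcal T_\gamma$ unchanged, and negates $B_\gamma$. We have therefore shown that

$$\begin{aligned}
\nu(t)&\le\nu_\gamma(t)+\#\{j:c_j>\gamma\}+\#\{j\in I_\gamma\text{ active}:y_j<t\}&&(t>0),\\
\nu(t)&\le\nu_\gamma(t)+\#\{j:c_j<\gamma\}+\#\{j\in I_\gamma\text{ active}:y_j>t\}&&(t<0).
\end{aligned} \tag{A.12}$$

*Step 5: selecting a multiplier.* Let $r\in I_\gamma$ be active and let $z\in\mathcal T_\gamma$. For $S=ze_r^*$, formula (A.8) gives $Q_Y=z^*(A_\gamma-y_rB_\gamma)z$ for every $Y\in\mathcal Y$. By (A.7),

$$\nu_\gamma(y_r)=0\qquad\text{for every active }r\in I_\gamma. \tag{A.13}$$

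The idle diagonal entries depend on the multiplier, so we treat all of them together. Let $r_1<\cdots<r_d$ be the idle indices in $I_\gamma$. Let $\theta_l^\pm$ be the numbers (2.1) for the positive semidefinite pencil $A_\gamma-\lambda B_\gamma$ on $\mathcal T_\gamma$. Consider the box given by

$$\theta^-_{d+1-l}\le w_{r_l}\le\theta_l^+,\qquad l=1,\dots,d.$$

Let $\mathcal B'$ be the product of these boxes over all $\gamma$, and put $\mathcal D=\{(Y_{rr})_{r\text{ idle}}:Y\in\mathcal Y\}$. We claim that $\mathcal D$ meets $\mathcal B'$. If there are no idle indices, there is nothing to prove.

Suppose that the two sets are disjoint. Both are nonempty, closed and convex, and $\mathcal D$ is compact. So there is a vector $\delta$, indexed by the idle indices, with

$$\sup_{w\in\mathcal B'}\delta^{\mathrm T}w<\min_{w\in\mathcal D}\delta^{\mathrm T}w .$$

The left side is the sum of the functions (2.3) for the reduced pencils. Apply Lemma A.1(ii) to each reduced pencil, with $d$ in place of $k$. We obtain a matrix $S$ with zero active columns and with idle columns $z_r\in\mathcal T_{c_r}$. Each $S_\gamma^*B_\gamma S_\gamma$ is diagonal with idle entries $\delta_r$, and

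$$\sum_\gamma\operatorname{tr}(S_\gamma^*A_\gamma S_\gamma)<\min_{w\in\mathcal D}\delta^{\mathrm T}w .$$

By (A.8), $Q_Y(S,\Omega)<0$ for every $Y\in\mathcal Y$. This contradicts (A.7) and proves the claim.

Fix $Y\in\mathcal Y$ whose idle diagonal entries lie in $\mathcal B'$, and write $y_r=Y_{rr}$ for all $r$. For $r\in I_\gamma$ we assert that

$$\begin{aligned}
\nu_\gamma(y_r)&\le\#\{j\in I_\gamma\text{ idle}:y_j<y_r\}&&\text{if }y_r>0,\\
\nu_\gamma(y_r)&\le\#\{j\in I_\gamma\text{ idle}:y_j>y_r\}&&\text{if }y_r<0.
\end{aligned} \tag{A.14}$$

For active $r$ this follows from (A.13). Let $r$ be idle.

- If $y_r>0$, take the smallest $l$ with $y_{r_l}\ge y_r$. Then $y_r\le\theta_l^+$, so (A.4) for the reduced pencil gives $\nu_\gamma(y_r)\le l-1$. The entries $y_{r_1},\dots,y_{r_{l-1}}$ are all less than $y_r$.
- If $y_r<0$, take the largest $l$ with $y_{r_l}\le y_r$. Then $y_r\ge\theta^-_{d+1-l}$, so $\nu_\gamma(y_r)\le d-l$. The entries $y_{r_{l+1}},\dots,y_{r_d}$ are all greater than $y_r$.

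This proves (A.14).

Finally, permute the indices within each $I_\gamma$ so that $y$ is nondecreasing on it. Combining (A.12) and (A.14), we obtain

$$\nu(y_r)\le r-1\quad\text{if }y_r>0,\qquad\qquad \nu(y_r)\le k-r\quad\text{if }y_r<0 .$$

Together with (A.4) and $\lambda^-_{k+1-r}\le0\le\lambda_r^+$, this gives $\lambda^-_{k+1-r}\le y_r\le\lambda_r^+$ for every $r$. Thus (b) holds. ∎

### A.4. Proof of Corollary 2.4.

Take $B=H-\sigma I$, $A=B^2\succ0$ and $C=\operatorname{Diag}(I_p,-I_q)$. Since $A^{-1/2}BA^{-1/2}=B^{-1}$, the Courant–Fischer theorem shows that the entries of $\hat\lambda$ are the wanted eigenvalues minus $\sigma$. The first equation in (2.4) reduces to $(H-\sigma I)U=U\operatorname{Diag}\hat\lambda$.

Problem (1.2) is feasible, and both (1.2) and (1.3) have solutions by coercivity. The claims now follow from Theorem 2.3 and Corollary 2.2(i). ∎

### A.5. Proof of Proposition 2.5.

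Let $X$ be a real second-order stationary point of the restricted function. Put $E=X^*BX-C$ and $Y=-\nabla\Psi(E)$. The isometry $M\mapsto-\overline M$ preserves $\Psi$ and fixes $E$, so it also fixes $Y$. Thus $Y$ is purely imaginary and $AX-BXY$ is real. The latter matrix is half the gradient of the restricted function, so it vanishes. Hence $\mathcal Y=\{Y\}$, and Steps 2 to 4 of Appendix A.3 apply over $\mathbb C$.

Choose the basis $v_1,\dots,v_k$ of Step 2 so that $Yv_j=y_jv_j$ for all $j$, including the idle ones, with $y$ nondecreasing on each $I_\gamma$. We keep the original coordinates, so the vectors $x_j$ of Step 2 are $Xv_j$. If $y\in\mathcal B$, then Theorem 2.3 gives the conclusion.

Otherwise, after a reflection if necessary, $t:=y_r>\lambda_r^+\ge0$ for some $r$. Then $\nu(t)\ge r$, while at most $r-1$ indices are counted in (A.10) for $\gamma=c_r$. So the subspace $\mathcal S$ of Step 4 contains a vector $z\ne0$. With $v=v_r$, the construction (A.9) gives an admissible pair

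$$S=zv^*,\qquad \Omega=\kappa v^*-v\kappa^*,\qquad N=bv^*+vb^*,$$

where

$$b=X^*Bz,\qquad \kappa=\sum_{c_j\ne\gamma}\frac{x_j^*Bz}{\gamma-c_j}\,v_j .$$

By (A.8), $Q_Y(S,\Omega)=z^*(A_\gamma-tB_\gamma)z<0$.

The matrices $A$ and $X$ are real, while $B$, $C$ and $Y$ are purely imaginary. Hence $(\overline S,\overline\Omega)$ is also admissible, with $-\overline N$ in place of $N$ and with the same value of $Q_Y$.

We have $Yv=tv$ and $Y\bar v=-t\bar v$, so $v\perp\bar v$. By (A.11), $b$ and $\kappa$ lie in the span of eigenvectors of $Y$ with eigenvalues in $[0,t)$. They and their conjugates are therefore orthogonal to both $v$ and $\bar v$. It follows that each of the matrices

$$S^*A\overline S,\qquad S^*B\overline S,\qquad \Omega\overline N$$

is a scalar multiple of $v\bar v^{\,*}$. Since $\operatorname{tr}(v\bar v^{\,*})=\operatorname{tr}(Yv\bar v^{\,*})=0$, the corresponding cross terms in (A.5) vanish, as do their conjugates. Consequently,

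$$Q_Y(S+\overline S,\ \Omega+\overline\Omega)=2Q_Y(S,\Omega)<0 .$$

The pair $(S+\overline S,\Omega+\overline\Omega)$ is real. With $T=0$ it defines a real curve $X_s$, along which (A.6) contradicts second-order stationarity. ∎
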